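# Stored or Usable? Capacity Exponents for One-Layer Reasoning over Noisy Random Embeddings

Claude

*Autonomous unpublished manuscript*

## Abstract

A one-layer network of width $H$ can memorize about $H^2$ facts attached to random embeddings. We ask how many it can reason about. We study direct prediction with fixed Gaussian embeddings, polynomially bounded weights, and either fixed attention or a constant number of softmax heads read out at a separator token. Queries carry an arbitrarily small constant amount of embedding noise, unfamiliar symbols and label noise. In this setting, the capacity for any Boolean function of a fixed number of stored values is $H^{1+1/t}$ up to subpolynomial factors, where $t$ is the function's threshold degree. Away from the critical exponents, we determine the limiting optimal cross-entropy exactly. For transitive inference on $B$ chains of depth $D$, direct prediction can handle distances up to $\ell$ when $BD(\ell+H)$ is polynomially below $H^3$. When it is polynomially above, no weights beat chance-level cross-entropy. A model can therefore have room for all nearby pairs and still be unable to length-generalize. A one-token trace restores capacity $H^2$. Under uniform attention, a trace that enumerates the chain can fail where direct prediction succeeds.

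## 1 Introduction

Language models often know two facts and cannot compare them until both are written down [3]. Most theories of reasoning traces (RTs) attribute their benefit to a long input or a long computation. They say little about a two-token prompt whose answer depends only on what is stored in the weights.

Tong, Çakar and Pehlevan [1] isolate this situation in a transitive inference (TI) task. Symbols with random embeddings form $B$ chains of depth $D$, and a one-layer model decides whether two symbols share a chain. They find that RT and direct prediction (DP) models trade places as the task changes shape. Their heuristic max-margin analysis leaves a basic question open. When DP fails at long distances, did training miss the good weights, or do none exist? Parameter counting cannot decide this below $BD\approx H^2$, because all $BD^2$ consequences follow from only $BD$ facts.

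We answer this question for a mildly corrupted version of the task, in a class of one-layer models with polynomially bounded weights that includes the uniform-attention model analyzed in [1]. Performance is measured by cross-entropy. The answer comes from a general law: **with $H^\beta$ stored facts, the best DP model performs exactly as well as the best polynomial of degree $\lfloor 1/(\beta-1)\rfloor$ in the retrieved values**, provided $\beta>1$ and $1/(\beta-1)$ is not an integer. So a model that can recall $H^2$ facts can test equality among only $H^{3/2}$, and can take $k$-fold parities among only $H^{1+1/k}$.

For TI with $BD\ll H^2$, the same argument gives DP a horizon of about $H^3/(BD)$ steps. Increasing the breadth shortens the horizon, whatever the training procedure.

### 1.1 Related work

Shallow networks memorize a number of labels nearly proportional to their parameter count [6, 7], as do one-layer Transformers with random embeddings [2]. Experiments indicate that manipulating facts is harder than recalling them [3, 4]. The closest theory is that of Ravfogel et al. [5], who bound the cost of multi-hop recall with learned embeddings by counting the information that the model must hold. Our lower bounds exceed the information content of the facts by a polynomial factor. We know of no earlier bound of this kind for queries about a fixed number of memorized facts. Work on computation in superposition [8, 9] builds Boolean gates from superposed features, and our constructions use similar units together with Baum's grouping of examples [6].

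Circuit and communication arguments separate RT from DP on long inputs [10, 11]. Our prompts have constant length. Since one trace token acts like an additional layer, our results are also related to depth separations [12, 13]. Those concern designed target functions, whereas here the inputs are polynomially many random clusters and the capacity exponent is determined exactly.

Several ingredients have precedents. Bounding the dimension of a space of derivatives is the method of Nisan and Wigderson [14], and Zhu and Ren [13] use a related rank test for sums of ridge functions. Combining isoperimetry with a net of networks follows Bubeck and Sellke [15]. Moving Gaussian points one block of coordinates at a time is modeled on Talagrand's transport inequality [16]. Threshold degree goes back to Minsky and Papert [17]. In form, our main theorem resembles lifting theorems [18] and the polynomial staircase for linearized networks [19], but it allows every weight to depend on the data.

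## 2 Formulas over stored facts

### 2.1 Task

There are $N$ symbols. Their embeddings $x_s\sim\mathcal N(0,I_H)$ are drawn independently and then fixed, and form the rows of a matrix $X$.

Fix an integer $k$, a finite set $\mathcal V$ and a function $f:\mathcal V^k\to\{\pm1\}$. The symbols are divided into equal groups, one for each position $j\in[k]$ and value in $\mathcal V$. A query draws $v\in\mathcal V^k$ uniformly, then independently draws a uniform symbol from each group $(j,v_j)$. Its clean label is $f(v)$.

Queries are corrupted using two fixed constants $\sigma>0$ and $0<p<1/2$, which may be arbitrarily small. All corruptions are independent.

- Each queried symbol is *unfamiliar* with probability $p$, meaning that its embedding is replaced by a fresh draw from $\mathcal N(0,I_H)$.
- Noise $\mathcal N(0,\sigma^2I_H)$ is added at each position, giving the input $z=(z_1,\dots,z_k)$.
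- The label is flipped with probability $p$, giving $y$.

The loss of a logit function $F$, conditional on $X$, is
$$\mathcal L(F)=\mathbb E\log\big(1+e^{-yF(z)}\big).$$

### 2.2 Model

A DP model has the form
$$F(z)=\sum_{m=1}^{H}\Phi(W_mz+b_m),\qquad W_m\in\mathbb R^{r\times kH},\quad b_m\in\mathbb R^r. \tag{1}$$
All entries are at most $H^{C_0}$ in absolute value. The constants $r,C_0$ and the function $\Phi:\mathbb R^r\to\mathbb R$ are fixed, and
$$|\Phi(u)-\Phi(u')|\le C(1+|u|+|u'|)^C|u-u'|.$$
This covers two kinds of one-layer Transformer without normalization.

1. **Fixed attention.** Uniform attention followed by an MLP computes $\sum_m c_m\varphi(w_m\cdot\sum_jz_j+b_m)$. This is the model analyzed in [1], with biases added. Other input-independent attention patterns, Lipschitz activations and gated units also have the form (1).
2. **Softmax attention read out at a fixed separator token, with a constant number of heads.** Each attention score is then affine in $z$. Each MLP unit depends only on these scores and on one further affine form per head and position.

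Fix any class of the form (1) that contains the uniform-attention ReLU networks with $H$ units and weights at most $H$. Let $\mathcal L^*$ be the infimum of $\mathcal L$ over this class, with the weights chosen after seeing $X$. "With high probability" means with probability $1-o(1)$ over $X$ as $H\to\infty$.

### 2.3 Results

Let $\bar v\in(\mathcal V\cup\{*\})^k$ be $v$ with the unfamiliar positions replaced by $*$. A function has *degree at most $d$* if it is a sum of functions of at most $d$ coordinates each. Define
$$\Lambda_d=\inf_{\deg P\le d}\ \mathbb E\log\big(1+e^{-yP(\bar v)}\big).$$
This is a finite logistic regression problem that does not involve $H$ or $\sigma$.

**Theorem 2.1.** *Consider the task and model above with $N=H^{\beta+o(1)}$ and $\beta>1$. For each integer $d\ge0$, with high probability:*

- *(a) if $d(\beta-1)<1$, then $\mathcal L^*\le\Lambda_d+o(1)$;*
- *(b) if $(d+1)(\beta-1)>1$, then $\mathcal L^*\ge\Lambda_d-o(1)$.*

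*In particular, $\mathcal L^*\to\Lambda_{\lfloor1/(\beta-1)\rfloor}$ in probability whenever $1/(\beta-1)$ is not an integer.*

The *threshold degree* $t$ of a nonconstant $f$ is the least degree of a function $P$ with $fP>0$ on $\mathcal V^k$. Extend such a $P$ by treating $*$ as a fixed value, and scale it by $C\log(1/p)$. This gives $\Lambda_t=O(p\log(1/p))$. Any $P$ of lower degree has $f(v)P(v)\le0$ for some $v$, so
$$\Lambda_{t-1}\ge(1-p)^{k+1}|\mathcal V|^{-k}\log2.$$
Hence the optimal loss vanishes with $p$ when $\beta<1+1/t$, and stays bounded away from zero when $\beta>1+1/t$.

| Query | Threshold degree | DP capacity |
|---|---|---|
| Recall, AND, OR, majority, order comparison | $1$ | $H^2$ |
| Equality of two values | $2$ | $H^{3/2}$ |
| Parity of $k$ bits | $k$ | $H^{1+1/k}$ |

*Table 1: Capacities given by Theorem 2.1, up to factors $H^{o(1)}$.*

For parity the failure is complete. Every $P$ of degree below $k$ has $\mathbb E[yP]=0$, so $\Lambda_{k-1}=\log2$ by Jensen's inequality.

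## 3 Transitive inference

### 3.1 Task

Following [1], arrange $N=BD$ symbols $s_i^n$ in $B\ge2$ branches of depth $D$. We assume that $N$ is at most polynomial in $H$.

Take integers $1\le\ell<D$ and $0\le\ell_0\le\ell/2$. A query draws $(i,j)$ uniformly subject to $\ell_0<j-i\le\ell$, and presents $(s_i^n,s_j^{n'})$. With probability $1/2$, $n=n'$ is a uniform branch and the clean label is $+1$. Otherwise $(n,n')$ is a uniform pair of distinct branches and the clean label is $-1$. Corruptions are as in Section 2.1.

A training distribution has $\ell_0=0$ and small $\ell$. A length-generalization test takes $\ell_0$ to be the training distance and $\ell=D-1$.

### 3.2 Model

DP models are those of Section 2.2 with $k=2$. We compare them with two RT formats, both under uniform attention.

A **one-token trace** model greedily selects a token from a trace vocabulary, which also has fixed Gaussian embeddings. It appends that token and runs the same hidden layer again to obtain its answer logit.

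An **enumerating trace**, the format of [1], lists the other $D-1$ symbols in the branch of the second query symbol. As in the analysis of [1], the correct trace is supplied to the model. In both formats, trace tokens receive the same embedding noise as query tokens.

### 3.3 TI results

**Theorem 3.1.** *Consider the corrupted TI task with the DP models of Section 2.2, and fix $\eta>0$. With high probability:*

- *(a) if $BD(\ell+H)\le H^{3-\eta}$, then $\mathcal L^*\le O(p\log(1/p))+o(1)$;*
- *(b) if $BD(\ell+H)\ge H^{3+\eta}$, then $\mathcal L^*\ge\log2-o(1)$.*

The term $BDH$ reflects the cost of storing the facts. The term $BD\ell$ counts their consequences, for which a direct predictor must pay separately.

**Proposition 3.2.** *The following hold with high probability.*

- *(a) Let $N\le H^{2-\eta}$ for a fixed $\eta>0$. On TI and on each task of Section 2, a one-token trace model with $o(H)$ ReLU units attains loss $O(p\log(1/p))+o(1)$.*
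- *(b) On TI with the enumerating trace, every function of the uniformly pooled context has loss at least $\log2-H/(\sigma^2D)$.*

| Format | Succeeds if | At chance if |
|---|---|---|
| DP | $BD\ll H^2$ and $BD^2\ll H^3$ | $BD\gg H^2$ or $BD^2\gg H^3$ |
| One-token trace | $BD\ll H^2$ | not studied |
| Enumerating trace | not studied | $D\gg H$ |

*Table 2: TI with $\ell=D-1$. Here $\ll$ and $\gg$ denote polynomial gaps.*

**Implications for task topology.** Fix $D=H^{1.2}$. When $B=2$, DP can solve the task while the enumerating trace is at chance. Now broaden the task to $B=H^{0.7}$. DP can still fit distances up to $H$, but no weights beat chance on the longer distances. A one-token trace solves this broader task.

For worst-case embeddings, the cost of consequences also appears with no corruption and no weight bound.

**Proposition 3.3.** *Let $B$ be even, $\ell_0=0$ and $\sigma=p=0$. There is a nonempty open set of embeddings on which every uniform-attention ReLU network that gives all queries the correct sign has at least $BD\ell/(8H^2)$ units.*

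The DP lower bounds of Theorems 2.1 and 3.1 are proved in Appendix B. The remaining proofs are in Appendix C.

## 4 Discussion

In these models, storing facts and using them have different capacities, and threshold degree measures the gap. On TI, the gap makes breadth an obstacle to length generalization that no training procedure can remove. Traces can move the boundary in either direction. A short trace turns retrieved values into an input, while a long averaged trace buries the query in noise.

**Scope and limitations.**

1. The main lower bounds concern cross-entropy. They do not imply chance-level accuracy.
2. Their proof uses all three corruptions. We do not know whether these can be removed for Gaussian embeddings.
3. We do not cover learned embeddings, several layers, normalization, or attention whose query depends on an input symbol. The experiments in [1] allow such attention, although their analysis does not.
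4. Our constructions show that good weights exist, without showing that training finds them. The depth scalings measured for trained models in [1] are smaller than the limit found here for DP.

## A Standard tools

Constants $C$ may change between lines. They depend only on fixed parameters, never on $H$ or the weights. Tensor norms are Euclidean, and $\operatorname{ramp}(u)=\min(1,\max(0,u))$. Below, $\xi$ is a standard Gaussian vector. We use the following facts [21, 22].

- **Isoperimetry.** If $\Pr(\xi\in\mathcal Z)\ge1/2$, then $\Pr(\operatorname{dist}(\xi,\mathcal Z)>t)\le e^{-t^2/2}$.
- **Hypercontractivity.** A polynomial $Q$ of degree $n$ satisfies $\|Q(\xi)\|_u\le(u-1)^{n/2}\|Q(\xi)\|_2$ for $u\ge2$.
- **Hermite formula.** For $F$ of polynomial growth, $\nabla^n\mathbb EF(z+\sigma\xi)=\sigma^{-n}\mathbb E[F(z+\sigma\xi)\mathrm{He}_n(\xi)]$. The Hermite tensor satisfies $\|\langle\mathrm{He}_n(\xi),\Gamma\rangle\|_2\le\sqrt{n!}\,\|\Gamma\|$.
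- **Bounded differences.** Suppose $Z$ is a function of independent variables, and changing the $i$th changes $Z$ by at most $c_i$. Then $\Pr(|Z-\mathbb EZ|>t)\le2\exp(-2t^2/\sum_i c_i^2)$.

## B Theoretical analysis of direct prediction

After smoothing the model, we proceed in three steps.

1. We move the stored embeddings so that the network treats them as unfamiliar. The displacement has mean square about $H/N$ in every direction.
2. Displacing several positions generates a box. We bound the alternating sum of the network over its corners.
3. We conclude that the mean logits have no high-order interactions.

### B.1 Smoothed model

Let $\tilde F(z)=\mathbb EF(z+\sigma\xi)$. Write $W_m=\Sigma_mO_m$, where $O_m$ has $r$ orthonormal rows. Then $\tilde F$ belongs to
$$\mathcal R=\Big\{z\mapsto\sum_{m\le H}\phi_m(O_mz):\ \phi_m\in C^\infty(\mathbb R^r)\Big\}.$$
This vector space is closed under translation and differentiation.

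Let $\mathsf T_nG(z)=(\nabla^iG(z))_{0\le i\le n}$. For $G\in\mathcal R$, the tensor $\nabla^iG(z)$ lies in $\sum_m(\operatorname{rowspace}O_m)^{\otimes i}$. Thus $\mathsf T_nG(z)$ lies in a space $\mathcal W_n$ of dimension at most $C_nH$ that depends on neither $G$ nor $z$.

**Lemma B.1.** *For fixed $q$ and $|z|\le H^3$,*
$$\|\mathsf T_q\tilde F(z)\|\le C(\log H)^{q/2}\big(1+\mathbb E|F(z+\sigma\xi)|\big).$$

*Proof.* Let $Q=\langle\mathrm{He}_n(\xi),\Gamma\rangle$ with $\|\Gamma\|=1$ and $n\le q$. Let $Z=F(z+\sigma\xi)$. Hölder's inequality gives
$$\mathbb E|ZQ|\le\|Z\|_1^{1-2/u}\|Z\|_2^{2/u}\|Q\|_u.$$
Take $u=\log H$. The middle factor is bounded because $\|Z\|_2\le H^C$. Hypercontractivity and the Hermite formula finish the proof. ∎

### B.2 Erasing the memory

The network has about $H^2$ weights, but only about $nH$ of them act on any given $n$-dimensional subspace. This limits how far the embeddings must move within that subspace to look unfamiliar.

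Let $U=(U_m)_{m\le H}$ with $U_m\in\mathbb R^{r\times H}$, and fix constants $q,C_1$. A *test for $U$* is a function
$$\psi(x)=\operatorname{ramp}\Big(t+\sum_m\mathbb E_{\zeta\sim\mathcal N(0,I_r)}\big[\Phi(U_mx+c_m+\Sigma'_m\zeta)\,Q_m(\zeta)\big]\Big). \tag{2}$$
Here each $Q_m$ is a polynomial of degree at most $q$. The $O(H)$ numbers specifying $t,c_m,\Sigma'_m,Q_m$ are at most $H^{C_1}$ in absolute value. On $|x|\le H^2$, a test is $H^C$-Lipschitz in these numbers and in $U$.

Suppose $U_m$ is the block of $W_m$ acting on position $j$. Apply the Hermite formula to each unit in the coordinates $O_mz$. It shows that
$$z_j\mapsto\operatorname{ramp}\big(t+\langle\mathsf T_q\tilde F(z),\Gamma\rangle\big) \tag{3}$$
is a test whenever $|t|,\|\Gamma\|\le H^{q+1}$ and the other positions have norm at most $H^3$. We take $C_1$ large enough for this.

**Lemma B.2.** *Let $N\le H^C$. Fix disjoint groups of at least $H^{1+\eta}$ symbols each. With high probability, the following holds for every $U$ with entries at most $H^{C_0}$. There is a finitely supported random matrix $A\in\mathbb R^{N\times H}$, with rows $A_s$, such that*
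$$\mathbb E\,A^\top A\preceq CH\log^2H\cdot I.$$
*Every realization has $\|A\|_F\le H^2$ and satisfies, uniformly over groups $\Omega$ and tests $\psi$ for $U$,*
$$\Big|\frac1{|\Omega|}\sum_{s\in\Omega}\psi(x_s+A_s)-\mathbb E\psi(\xi)\Big|=o(1). \tag{4}$$

*Proof.* **Codes.** Take $U$ and an orthonormal basis $e_1,\dots,e_H$. Round the coordinates of the basis vectors to multiples of $H^{-3}$. This changes the basis matrix by at most $H^{-2}$ in operator norm.

For $0\le i\le i_*=\lceil\log_2H\rceil$, let $V_i$ be the span of the first $\min(2^i,H)$ rounded vectors. Put $V_{-1}=0$ and $E_i=V_i\cap V_{i-1}^\perp$. Write $P_V$ for orthogonal projection onto $V$.

Express $U$ in the Gram–Schmidt basis of the rounded vectors, and round it to multiples of $H^{-C}$ to obtain $\bar U$. For large $C$, this changes each test by at most $1/H$ on $|x|\le H^2$.

The *level-$i$ code* consists of the rounded vectors spanning $V_i$ and the restriction of $\bar U$ to $V_i$. It determines all lower codes, and takes at most $\exp(C2^iH\log H)$ values.

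**Moving the points.** Call (2) a *wide test* if it uses $\bar U$ and its parameters are bounded by $H^{C_0+C_1+3}$. Set $\delta=H^{-\eta/4}$.

For every level-$i$ code we construct points $y_s^i\in V_i$ that depend only on that code and on $XP_{V_i}$. Start from $y_s^{-1}=0$. Let $\mathcal Z$ be the set of $(u_s)\in E_i^N$ with all $|u_s|\le H$ such that, for every group and every wide test,
$$\Big|\frac1{|\Omega|}\sum_{s\in\Omega}\Big(\psi(y_s^{i-1}+u_s)-\mathbb E\psi(y_s^{i-1}+P_{E_i}\xi)\Big)\Big|\le\delta. \tag{5}$$
This closed set depends only on the level-$i$ code and on $XP_{V_{i-1}}$.

The wide tests have a $\delta/8$-net of size $\exp(CH\log H)$ on $|x|\le H^2$. Since $|\Omega|\delta^2\ge H^{1+\eta/2}$, bounded differences and a union bound show that $\mathcal Z$ has Gaussian measure at least $1/2$.

Choose measurably a nearest point $(u_s)\in\mathcal Z$ to $XP_{E_i}$, and set $y_s^i=y_s^{i-1}+u_s$. Then $|y^i_s|\le(i+1)H$. For a fixed code, $XP_{E_i}$ is independent of $\mathcal Z$. Isoperimetry and a union bound over codes and levels give, with high probability,
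$$\operatorname{dist}(XP_{E_i},\mathcal Z)^2\le C2^iH\log H$$
for all codes at once. Work on this event and set $A_s=y_s^{i_*}-x_s$. Then
$$\|AP_{V_i}\|_F^2\le C2^iH\log H\quad\text{for every }i. \tag{6}$$
In particular, $\|A\|_F\le H^2$.

**The moved points look unfamiliar.** For a test using $\bar U$, put
$$\Psi_i=\frac1{|\Omega|}\sum_{s\in\Omega}\mathbb E\psi(y_s^i+P_{V_i^\perp}\xi).$$
When $|u|\le H$, the translate $\psi(\cdot+u)$ is a wide test. Applying (5) to $u=P_{V_i^\perp}\xi$ and averaging gives $|\Psi_i-\Psi_{i-1}|\le\delta+e^{-H}$. Summing over the $O(\log H)$ levels and undoing the rounding of $U$ proves (4).

**Equalizing the directions.** Let $\Pi\succeq0$ have trace one. Run the construction with its eigenbasis, in decreasing order of eigenvalue. The $n$th eigenvalue is at most $1/n$. The rounding bound gives
$$\Big(\sum_{n\le \min(2^i,H)}|Ae_n|^2\Big)^{1/2}\le2\|AP_{V_i}\|_F+1.$$
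By (6),
$$\operatorname{tr}(\Pi A^\top A)\le\sum_i2^{1-i}\big(2\|AP_{V_i}\|_F+1\big)^2\le CH\log^2H.$$
For a given $U$, only finitely many matrices $A$ arise, and all satisfy (4). The minimax theorem gives one distribution on them for which the last bound holds in expectation for every $\Pi$. ∎

### B.3 Mixed differences

Let $I\subseteq[k]$. Let $a_j\in\mathbb R^{kH}$, for $j\in I$, be finitely supported random vectors satisfying
$$|a_j|\le H^2,\qquad \big\|\mathbb E\,a_ja_j^\top\big\|_{\rm op}\le\varepsilon_0,\qquad \big\|\mathbb E[a_ja_j^\top\mid a_i,\ i\ne j]\big\|_{\rm op}\le\varepsilon. \tag{7}$$
Put $a_J=\sum_{j\in J}a_j$. Let $\varepsilon_J=\varepsilon_0\varepsilon^{|J|-1}$ for $J\neq\emptyset$, and $\varepsilon_\emptyset=1$.

The alternating sum of $G$ over a box is, up to sign, an average of $\langle\nabla^{|I|}G,\bigotimes_ja_j\rangle$. The projection of $\bigotimes_ja_j$ onto $\mathcal W_{|I|}$ has mean square $O(H\varepsilon_I)$. This would suffice if derivatives were small throughout the box. However, the loss controls only the corners, and the network may be very large in between. The next lemma shows that the interior contributes almost nothing.

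**Lemma B.3.** *For all $M,\eta>0$ there is a constant $q$ such that the following holds for large $H$. Under (7), there is a function $\Theta$ of $(a_j)$, with $\mathbb E\Theta^2\le H^{1+\eta}\varepsilon_I$, such that for every $G\in\mathcal R$ and every $z$,*
$$\Big|\sum_{J\subseteq I}(-1)^{|J|}G(z+a_J)\Big|\le\Theta\Big(\max_{J\subseteq I}\|\mathsf T_qG(z+a_J)\|+H^{-M}\max_{t\in[0,1]^I}\Big\|\mathsf T_qG\Big(z+\sum_jt_ja_j\Big)\Big\|\Big).$$

*Proof.* By translation invariance of $\mathcal R$, take $z=0$. Write $\mathsf T_nG$ for $\mathsf T_nG(0)$.

**Operators.** Put $\partial_j=a_j\cdot\nabla$ and define
$$R_{j,0}G=G(\cdot+a_j)-G,\qquad R_{j,\alpha}G=\alpha\int_0^1(1-t)^{\alpha-1}G(\cdot+ta_j)\,dt-G\quad(\alpha\ge1).$$
These operators commute and preserve $\mathcal R$. Integration by parts gives
$$\partial_jR_{j,\alpha+1}=(\alpha+1)R_{j,\alpha}-\partial_j.$$
Let $\partial_J$ and $R_{J,\alpha}$ denote products over $j\in J$. Expanding the product shows that for $K\subseteq J$,
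$$R_{K,\alpha+1}\partial_J=\sum_{K'\subseteq K}(-1)^{|K\setminus K'|}(\alpha+1)^{|K'|}\,\partial_{J\setminus K'}R_{K',\alpha}. \tag{8}$$

**Seminorms.** Define
$$\mathcal B_{J,q}(G)^2=\sum_{K\subseteq J}\int_{[0,1]^K}\Big\|\mathsf T_qG\Big(\sum_{j\in K}t_ja_j\Big)\Big\|^2dt,$$
$$\mathcal N_{J,\alpha,q,M}(G)^2=\sum_{K\subseteq J}\|\mathsf T_qR_{K,\alpha}G\|^2+H^{-2M}\mathcal B_{J,q}(G)^2.$$
Both come from positive semidefinite quadratic forms on $\mathcal R$. They increase with $q$ and depend only on $(a_j)_{j\in J}$.

Suppose $T:\mathcal R\to\mathcal W_n$ is linear and bounded relative to such a seminorm $\mathcal N$. Let $\operatorname{hs}(T,\mathcal N)$ be the sum of its squared singular values. For each $\tau>0$, the inequality $\|TG\|\le\tau\mathcal N(G)$ holds on a subspace of codimension at most $\operatorname{hs}(T,\mathcal N)/\tau^2$. Conversely, if it holds on a subspace of codimension $c$, then at most $c$ singular values exceed $\tau$.

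**Inductive claim.** For every $J\subseteq I$, all integers $\alpha,n\ge0$ and all $M,\eta>0$, there is a constant $q\ge n$ such that for large $H$,
$$\mathbb E\operatorname{hs}(\mathsf T_nR_{J,\alpha},\mathcal N_{J,\alpha,q,M})\le H^{1+\eta}\varepsilon_J. \tag{9}$$
The lemma follows by taking $J=I$ and $\alpha=n=0$, with a smaller $\eta$ to absorb constants.

For $J=\emptyset$, take $q=n$. The left side is then at most $\dim\mathcal W_n\le CH$.

Now let $J\ne\emptyset$, and assume the claim for every $K\subsetneq J$. The vector $\mathsf T_n\partial_jG$ is obtained by contracting $\mathsf T_{n+1}G$ with $a_j$. By (7), contraction multiplies expected squared norm by at most $\varepsilon$ for a tensor determined by the other displacements. For a deterministic tensor the factor is at most $\varepsilon_0$. Apply this to singular vectors, once for each $j\in J\setminus K$. For all choices of $\alpha,n,M,\eta$ and a suitable $q$, we obtain
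$$\mathbb E\operatorname{hs}(\mathsf T_n\partial_{J\setminus K}R_{K,\alpha},\mathcal N_{K,\alpha,q,M})\le H^{1+\eta/2}\varepsilon_J. \tag{10}$$

**A subspace of small codimension.** Fix the parameters in (9), and set
$$\tau_0=H^{-\eta/8},\qquad L=\lceil1+8M/\eta\rceil,\qquad M'=M+2kL.$$
Starting with $n_L=n$, choose $n_L\le n_{L-1}\le\dots\le n_0$ so that (10) applies to each pair
$$\big(\mathsf T_{n_{i+1}}\partial_{J\setminus K}R_{K,\alpha+i},\ \mathcal N_{K,\alpha+i,n_i,M'}\big),\qquad 0\le i<L,\quad K\subsetneq J.$$
Also consider the pairs $(\mathsf T_{n+ki}\partial_J,\ \|\mathsf T_{n+k(i+1)}\cdot\|)$ for $0\le i<L$. By the same contraction bound, each has expected $\operatorname{hs}$ at most $CH\varepsilon_J$.

Let $\kappa$ be the sum of $\operatorname{hs}$ over all these pairs, so $\mathbb E\kappa\le CH^{1+\eta/2}\varepsilon_J$. Set $q=n_0+kL$ and $\mathcal N=\mathcal N_{J,\alpha,q,M}$. For $G\in\mathcal R$, put
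$$G_i=\partial_J^{\,i}G,\qquad\rho_i=\max_{K\subsetneq J}\|\mathsf T_{n_i}R_{K,\alpha+i}G_i\|.$$
Since $|a_j|\le H^2$, we have $\mathcal B_{K,n_i}(G_i)\le H^{2kL}\mathcal B_{J,q}(G)$. Hence
$$\mathcal N_{K,\alpha+i,n_i,M'}(G_i)\le C(\rho_i+\mathcal N(G)).$$

Fix $\tau\le\tau_0$. Preimages under linear maps do not increase codimension. So there is a subspace of codimension at most $\kappa/\tau^2$ on which both of the following hold:
$$\|\mathsf T_{n_{i+1}}\partial_{J\setminus K}R_{K,\alpha+i}G_i\|\le C\tau(\rho_i+\mathcal N(G))\quad(i<L,\ K\subsetneq J), \tag{11}$$
$$\|\mathsf T_n\partial_J^{\,L}R_{J,\alpha+L}G\|\le\tau^L\|\mathsf T_{n+kL}R_{J,\alpha+L}G\|. \tag{12}$$
For (12), apply the $i$th pair of the second family to $\partial_J^{\,L-1-i}R_{J,\alpha+L}G$.

**Iteration.** Take $G$ in this subspace. Apply (8), with $\alpha+i$ in place of $\alpha$, to $G_i$. For $K\subsetneq J$, every term on the right is covered by (11). Thus
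$$\rho_{i+1}\le C\tau(\rho_i+\mathcal N(G)).$$
Since $\rho_0\le\mathcal N(G)$ and $L$ is constant, all $\rho_i\le C\mathcal N(G)$.

For $K=J$, only the term $K'=J$ is not covered by (11), and its coefficient is at least one. Therefore
$$\|\mathsf T_nR_{J,\alpha+i}G_i\|\le\|\mathsf T_nR_{J,\alpha+i+1}G_{i+1}\|+C\tau\mathcal N(G).$$
Sum these inequalities over $i<L$. The term that remains is the left side of (12). Since $\alpha+L\ge1$, the operator $R_{J,\alpha+L}$ is a signed sum of averages with bounded densities. That term is therefore at most
$$C\tau^L\mathcal B_{J,q}(G)\le C\tau^LH^M\mathcal N(G)\le C\tau\mathcal N(G).$$
We conclude that $\|\mathsf T_nR_{J,\alpha}G\|\le C\tau\mathcal N(G)$ on the subspace.

**Singular values.** Let $\lambda_1\ge\lambda_2\ge\cdots$ be the nonzero singular values of $\mathsf T_nR_{J,\alpha}$ relative to $\mathcal N$. There are $O(H)$ of them, and each is at most one by the definition of $\mathcal N$. We have shown that at most $\kappa/\tau^2$ exceed $C\tau$, for every $\tau\le\tau_0$.

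Taking $\tau=\tau_0\lambda_i/(2C)$ gives $\lambda_i^2\le C'\kappa H^{\eta/4}/i$. Hence $\sum_i\lambda_i^2\le C\kappa H^{\eta/4}\log H$. Taking expectations proves (9). ∎

### B.4 From differences to loss

Fix disjoint groups of size $g\ge H^{1+\eta}$, with $0<\eta\le1$. A *template* is a random $k$-tuple of groups. Given the template, draw $s_j$ independently and uniformly from its $j$th group. We require $\Pr(s_j=s)\le C/N$ for every $j$ and $s$.

For $J\subseteq[k]$, let $z^J$ contain $x_{s_j}$ at positions $j\in J$ and fresh Gaussian vectors elsewhere.

**Proposition B.4.** *Let $N\le H^C$, and let $\emptyset\neq I\subseteq[k]$ satisfy*
$$\frac{H^2}{N}\Big(\frac Hg\Big)^{|I|-1}\le H^{-\eta}.$$
*There are events of probability $1-o(1)$ for $X$ with the following property. Take any subsequence of widths, with embeddings in these events and with models (1). Suppose that, for each $J\subseteq I$, the quantity $\mathbb E|F(z^J+\sigma\xi)|$ stays bounded and $\tilde F(z^J)$ converges in law. Then the limit laws have finite means $\mu_J$, and*
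$$\sum_{J\subseteq I}(-1)^{|J|}\mu_J=0.$$

*Proof.* By Lemma B.1 there is an $M$, independent of $q$, such that $\|\mathsf T_q\tilde F(z)\|\le H^M$ for $|z|\le H^3$ and large $H$. Take $q$ from Lemma B.3 with this $M$ and with $\eta/2$. The event for $X$ is that Lemma B.2 holds with this $q$ and that all $|x_s|\le H$.

For each $j\in I$, independently draw a matrix $A^{(j)}$ from Lemma B.2 for the weights acting on position $j$. Let $a_j$ be the row $A^{(j)}_{s_j}$, placed at position $j$. Given the template, these vectors are independent. Thus (7) holds with
$$\varepsilon_0=CH\log^2H/N,\qquad\varepsilon=CH\log^2H/g.$$
By Markov's inequality, $\Theta\le H^{-\eta/5}$ with probability $1-o(1)$.

Let $\hat z^J=z^I+a_{I\setminus J}$. Replace its displaced positions by fresh Gaussian vectors, one at a time. At each step, condition on the template, the matrices and the other positions, and apply (4) to the test (3). Uniformly for $|t|,\|\Gamma\|\le H^{q+1}$, this gives
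$$\mathbb E\operatorname{ramp}\big(t+\langle\mathsf T_q\tilde F(\hat z^J),\Gamma\rangle\big)=\mathbb E\operatorname{ramp}\big(t+\langle\mathsf T_q\tilde F(z^J),\Gamma\rangle\big)+o(1). \tag{13}$$
Taking $\Gamma$ supported in order zero shows that $\tilde F(\hat z^J)$ and $\tilde F(z^J)$ have the same limit law.

Next average (13) over a standard Gaussian $\Gamma$, with $t=1-H^{\eta/10}$. The right side is $o(1)$ by Lemma B.1 and Markov's inequality. The left side is at least a constant times $\Pr(\|\mathsf T_q\tilde F(\hat z^J)\|\ge H^{\eta/10})$. So this probability is $o(1)$ at every corner.

Lemma B.3 holds for all base points at once, so we may apply it at $z^I$. With probability $1-o(1)$,
$$\Big|\sum_{J\subseteq I}(-1)^{|J|}\tilde F(\hat z^J)\Big|\le H^{-\eta/5}(H^{\eta/10}+1).$$
Pass to a further subsequence on which the corner values converge jointly in law. The limits have alternating sum zero almost surely. Each is integrable by Fatou's lemma, since $\mathbb E|\tilde F(z^J)|$ is bounded. Taking expectations finishes the proof. ∎

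We also need an observation about the loss. Suppose the label is conditionally independent of the input and equals $+1$ with probability $\pi\in[p,1-p]$. The conditional loss at logit $u$ is
$$\chi_\pi(u)=\pi\log(1+e^{-u})+(1-\pi)\log(1+e^u)\ge p|u|.$$
Bounded loss therefore implies bounded $\mathbb E|F|$. Also, $\chi_\pi$ is convex. Jensen's inequality in $\xi$, Fatou's lemma, and Jensen's inequality for the limit law give
$$\liminf\ \mathbb E\chi_\pi\big(F(z^J+\sigma\xi)\big)\ge\chi_\pi(\mu_J). \tag{14}$$

**Proof of Theorem 2.1(b).** Use the groups of Section 2.1, so that $g=N/(k|\mathcal V|)$, with deterministic templates. For a small fixed $\eta$, Proposition B.4 applies to every $I$ with $|I|>d$.

Suppose that along a subsequence, with embeddings in the good events, some models have loss at most $\Lambda_d-c$ for a constant $c>0$. Every pattern $\bar v$ has fixed positive probability. Given $\bar v$, the label is independent of the input, so $\mathbb E[|F|\mid\bar v]$ is bounded.

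Pass to a subsequence on which, for every $\bar v$, the value of $\tilde F$ at the input before embedding noise converges in law. Let $P(\bar v)$ be the mean of the limit. Möbius inversion gives
$$P(\bar v)=\sum_{I\subseteq[k]}P_I(\bar v_I),\qquad P_I(\bar v_I)=\sum_{J\subseteq I}(-1)^{|I\setminus J|}P(\bar v_J,*). \tag{15}$$
The function $P_I$ vanishes whenever one of its arguments is $*$. By Proposition B.4, it vanishes identically for $|I|>d$. Thus $\deg P\le d$. By (14), the limiting loss is at least $\Lambda_d$, a contradiction. ∎

**Proof of Theorem 3.1(b).** We may assume $\eta\le1$. There are at least $D\ell/8$ eligible index pairs. Hence each symbol occupies each position with probability at most $8/N$. We distinguish two cases.

*Case 1: $N\ge H^{2+\eta/3}$.* Clip the loss of each query at $2$, and fix $F$. When we also average over $X$, the input is independent of the balanced label, because the two symbols are distinct. The mean clipped loss is therefore at least $\log2$.

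Changing one embedding changes the clipped loss by $O(1/N)$. A deviation of size $1/\log H$ thus has probability at most $2\exp(-cN/\log^2H)$. On inputs of norm at most $H$, the models have a $1/H$-net of size $\exp(CH^2\log H)$. With high probability, all but $o(1)$ of the inputs have such norm. A union bound proves the claim.

*Case 2: $N<H^{2+\eta/3}$.* Now $\ell\ge H^{1+2\eta/3}/2$ and $N\ell\ge H^{3+\eta}/2$. Cut each branch into consecutive groups of size $g=\lfloor\ell/\log H\rfloor$, discarding the remainder. Proposition B.4 applies to $I=\{1,2\}$ with $\eta/2$.

Condition on the index pair lying in a product of two such intervals that consists entirely of eligible pairs. This removes $O(gD)=o(D\ell)$ index pairs and is independent of the label. Since the loss is nonnegative, it suffices to bound the conditional loss.

Positive and negative queries now come from two templates. Suppose that along a subsequence some models have conditional loss at most $\log 2-c$. As above, pass to limit laws, with means $\mu_J^+$ and $\mu_J^-$.

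The law of a single queried symbol does not depend on the label. Hence $\mu_J^+=\mu_J^-$ for $J\ne\{1,2\}$. Applying Proposition B.4 to both templates gives $\mu^+_{\{1,2\}}=\mu^-_{\{1,2\}}$ as well.

By (14), conditional on any set $J$ of familiar positions, the limiting loss is at least
$$\tfrac12\chi_{1-p}(\mu_J^+)+\tfrac12\chi_p(\mu_J^+)=\chi_{1/2}(\mu_J^+)\ge\log2.$$
This is a contradiction. ∎

## C Constructions and remaining proofs

### C.1 Detecting sets of symbols

Put $h=\lfloor H/\log^3H\rfloor$. For a set $S$ of symbols, let $n_S$ count the familiar tokens in the context that belong to $S$.

**Lemma C.1.** *Fix polynomially many sets of size $O(h)$ in a vocabulary of polynomial size, and consider contexts of a fixed length. With high probability, each indicator $\mathbf 1[n_S\ge t]$ is computed from the pooled context by two ReLUs. These computations are simultaneously exact outside a set of corruptions of probability $H^{-\omega(1)}$. Their outputs always lie in $[0,1]$.*

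*Proof.* Let $w_S=H^{-1}\sum_{s\in S}x_s$. Except with probability $e^{-cH}$, we have $|w_S|^2\le C/\log^3H$. The inner product of $w_S$ with an independent standard Gaussian vector then exceeds any fixed constant with probability $H^{-\omega(1)}$.

This applies to embedding noise, to unfamiliar embeddings, and to $x_s$ for $s\notin S$. For $s\in S$, write $w_S\cdot x_s=|x_s|^2/H+w_{S\setminus s}\cdot x_s$. A union bound gives $|w_S\cdot\sum_jz_j-n_S|\le1/3$ for all sets. On this event,
$$\mathbf 1[n_S\ge t]=\operatorname{ramp}\Big(3\Big(w_S\cdot\sum_jz_j-t\Big)+2\Big).$$
A ramp is a difference of two ReLUs. ∎

The outputs below are polynomially bounded, so the exceptional corruptions contribute $o(1)$ to the loss. We also use the following fact. A logit $\pm\log(1/p)$ whose sign is wrong with probability $O(p)+o(1)$ has loss $O(p\log(1/p))+o(1)$.

### C.2 DP model

**Proof of Theorem 2.1(a).** Fix $P$ of degree at most $d$ and expand it as in (15). Only terms with $|I|\le d$ occur. Cut each group into $O(N/h)$ pieces of size at most $h$.

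For each nonempty $I$, each $v_I\in\mathcal V^I$ and each choice of pieces $S_j$ from the groups $(j,v_j)$, include the term
$$P_I(v_I)\,\mathbf 1\big[n_{\bigcup_{j\in I}S_j}\ge|I|\big].$$
Different positions use disjoint symbols. So these terms and the constant $P_\emptyset$ sum to $P(\bar v)$. They use $O((N/h)^d)=o(H)$ units. Finally, take $P$ arbitrarily close to optimal. ∎

**Proof of Theorem 3.1(a).** It suffices to compute the same-branch indicator on all but $o(1)$ of the queries with two familiar symbols.

Suppose $D\ge h$. Cut each branch into intervals of length $h$, with a possibly shorter last interval. Include $\mathbf 1[n_S\ge2]$ for each interval $S$. For each two distinct intervals $S,S'$ of one branch within distance $\ell$, include
$$\mathbf 1[n_{S\cup S'}\ge2]-\mathbf 1[n_S\ge2]-\mathbf 1[n_{S'}\ge2].$$
The sum is the required indicator. It uses $O((N/h)(1+\ell/h))=o(H)$ units.

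Suppose $D<h$. Bundle the branches into sets of $\max(1,\lfloor\min(h/D,B/\sqrt H)\rfloor)$ branches, with a possibly smaller last bundle. Sum $\mathbf 1[n_S\ge2]$ over the bundles. This uses $O(N/h+\sqrt H)=o(H)$ units. It errs only when two distinct branches share a bundle, which has probability at most $H^{-1/2}$. ∎

### C.3 RT model

**Proof of Proposition 3.2(a).** For a task of Section 2, use one trace token for each $v\in\mathcal V^k$. Its score is the sum of $\mathbf 1[n_S\ge1]$ over all pieces of the groups $(j,v_j)$. When all symbols are familiar, the true $v$ has the unique highest score. In the second pass, separate units detect the trace token using singleton sets, and output $f(v)\log(1/p)$. This takes $O(N/h+1)$ units.

For TI with $D\ge H$, let $u_n$ be the sum of $\mathbf 1[n_S\ge1]$ over the intervals of branch $n$. Give trace token $n$ the score $u_n-\sum_{n'\ne n}u_{n'}$, and give an extra token $\perp$ the score $1/2$. For two familiar symbols, $\perp$ wins exactly when the branches differ. The second pass detects $\perp$ and outputs the corresponding logit. This takes $O(N/h)$ units.

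For $D<H$, write a dummy token and use the construction of Theorem 3.1(a). ∎

**Proof of Proposition 3.2(b).** Up to scaling, the pooled context is $Z=x+u+\sigma\sqrt{D+1}\,\xi$. Here $x$ is the stored or fresh embedding at the first position, and $u$ is the sum of the other embeddings. The vector $u$ is independent of $y$.

With high probability, all stored embeddings have squared norm at most $2H$. Comparing the law of $Z$ given $(x,u)$ with $\mathcal N(u,\sigma^2(D+1)I_H)$ bounds the mutual information:
$$\mathrm I(y;Z)\le \mathrm I(y;Z\mid u)\le \mathrm I(x;Z\mid u)\le\frac{\mathbb E|x|^2}{2\sigma^2(D+1)}\le\frac H{\sigma^2D}.$$
The cross-entropy of any predictor is at least $\log2-\mathrm I(y;Z)$. ∎

### C.4 Uncorrupted queries

The next argument adapts Sontag's use of nearly coincident points [20].

**Proof of Proposition 3.3.** Draw independent Gaussian anchors $u_i^n$ for $n\le B/2$ and $i\le D$. Consider the sums $u_i^n+u_j^n$ with $0<j-i\le\ell$. There are at least $BD\ell/4$ of them. View each as an edge between two anchors.

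The edges of a forest have linearly independent incidence vectors, so their sums have a joint density. Almost surely, no hyperplane contains the sums of a forest with $H+1$ edges. The edges lying on any one hyperplane therefore touch at most $2H$ anchors, and number at most $2H^2$.

Thus fewer than $BD\ell/(8H^2)$ hyperplanes cannot cover all the sums. By compactness, there is an $\epsilon>0$ such that they cannot even pass within $2\epsilon$ of all of them.

Place the embeddings of $s_i^{2n-1}$ and $s_i^{2n}$ anywhere in the open $\epsilon$-ball around $u_i^n$. A network with fewer than $BD\ell/(8H^2)$ units is affine on the $2\epsilon$-ball around some sum. That ball contains two positive queries and two negative queries, and the two positive inputs have the same total as the two negative inputs. An affine function cannot give all four the correct sign. ∎
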